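# P-COMPLETENESS OF THE ALTMAN–POLYAK ITERATION ON DIAGONAL LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**—One iteration of T. Altman's contractor-direction method takes logarithmic parallel time. We ask whether a whole run can be parallelized. Unless $\mathsf P=\mathsf{NC}$ it cannot, even for $A\mathbf x=0$ with $A$ diagonal and of condition number at most $\sqrt{11}$. Here the line search parameter is $q\ge 9/11$, so the method never backtracks and coincides with gradient descent with Polyak's step.

For every fixed $0<\sigma<1$, estimating the squared residual after $k$ iterations ($k$ in unary) within a factor $\exp(k^{1-\sigma})$ is $\mathsf P$-complete, while a factor $4^k$ is trivial. With another constant bound on the condition number, the completeness result also holds for steepest descent in which the exact line search step is multiplied by a fixed rational number in $(0,1)$. The hard instances have entries of $O(k)$ bits.

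## 1. INTRODUCTION

T. Altman [1] solves a system $P(\mathbf x)=0$ by steepest descent on $F=\|P\|^2$, with step-sizes taken from the theory of contractor directions [2], and shows that one iteration takes logarithmic time on a PRAM. The iterations are still performed one after another. Can the outcome of $k$ of them be found in $\mathsf{NC}$, that is, in polylogarithmic time with polynomially many processors? For linear $P$ one might hope so. Linear systems can be solved in $\mathsf{NC}$ [3], and $k$ gradient steps of prescribed lengths amount to a product of matrices.

We show that the answer is negative, unless $\mathsf P=\mathsf{NC}$, for diagonal systems of condition number at most $\sqrt{11}$ and line search parameter $q\ge9/11$. On these systems the method is a fixed rational map without branches, namely Polyak's iteration [4]. Nevertheless, a single diagonal matrix evaluates all Boolean circuits of a given size. The circuit is written into the starting point, and its value decides whether a given tolerance is met on time.

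The closest earlier results concern direct methods. Gaussian elimination with partial pivoting [5] and the Householder and Givens factorizations [6] are $\mathsf P$-complete. The hardness results for gradient methods in Refs [7, 8] put the circuit into a sequence of loss functions or into a nonconvex objective, whereas our objective is $\sum a_j^2x_j^2$. Kung's degree argument [9] limits the exact parallel evaluation of rational recurrences, but says nothing about approximation. Ref. [10] shows that chaos obstructs one particular approach, Newton's method on the whole trajectory. We know of no earlier completeness result for a gradient iteration on a fixed unconstrained convex quadratic.

We describe the iteration by weights on the spectrum, following Akaike [11]. Chaotic behaviour of shortened steps is discussed in Refs [12, 13], and the slow zigzag orbit used at the end of our proof is studied in Ref. [14]. The idea of rescaling a return map near a homoclinic tangency comes from dynamical systems [15].

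## 2. DESCRIPTION OF THE ITERATION

The method of Ref. [1] is

$$\mathbf x_{i+1}=\mathbf x_i-\epsilon_ih_i,\qquad h=\frac{F(\mathbf x)}{\|\nabla F(\mathbf x)\|^2}\nabla F(\mathbf x).\tag{1}$$

For a fixed $0<q<1$, each step-size has to satisfy

$$|F(\mathbf x-\epsilon h)-(1-\epsilon)F(\mathbf x)|\le\epsilon qF(\mathbf x).\tag{2}$$

The value $\epsilon=1$ is taken whenever it passes this test.

Let $P(\mathbf x)=A\mathbf x$, where $A=\operatorname{diag}(a_j)$ and the *eigenvalues* $\lambda_j=a_j^2$ of $A^{\mathrm T}A$ lie in $[1,K]$. Put $\mathbf r=A\mathbf x$ and $m_i=\sum_j\lambda_j^ir_j^2$. Direct calculation and the Kantorovich inequality give

$$F(\mathbf x-\epsilon h)=\Big(1-\epsilon+\frac{\epsilon^2V}{4}\Big)F(\mathbf x),\qquad 1\le V=\frac{m_0m_2}{m_1^2}\le\frac{(K+1)^2}{4K}.\tag{3}$$

Hence, for $K=11$ and $q\ge9/11$, every $\epsilon_i$ equals 1 and

$$\tfrac14F(\mathbf x_i)\le F(\mathbf x_{i+1})\le\tfrac9{11}F(\mathbf x_i).\tag{4}$$

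We treat, more generally, the constant step-size $\epsilon=2\omega$, where $0<\omega<1$ is a fixed rational number. The iteration is then

$$r_j\mapsto\Big(1-\frac{\lambda_j}b\Big)r_j,\qquad b=\frac{m_1}{\omega m_0}\ge\frac1\omega.\tag{5}$$

We call $b$ the *root* of the step. Our systems will have $\lambda_1=1$ and $r_1\ne0$. We call $r_j^2/r_1^2$ the *weight* of $\lambda_j$. A step multiplies it by

$$R(\lambda_j,b)=\Big(\frac{\lambda_j-b}{b-1}\Big)^2.\tag{6}$$

Below, constants implied by $O$, $\Omega$ and $\asymp$ depend only on the fixed parameters of the problem, and never on the dimension.

**Lemma 2.1**

There is $B=O(k)$ with the following property. Errors of at most $2^{-B}$ in the $\lambda_j$, and relative errors of at most $2^{-B}$ in norm in $\mathbf r_0$ and in each step, change $\mathbf r_k$ by at most $\|\mathbf r_k\|/(10K)$.

*Proof.* The quotient $m_1/m_0$ lies in $[1,K]$ and its gradient has norm at most $2K/\|\mathbf r\|$. Thus the map $\mathbf r\mapsto\mathbf r'$ in (5) has Lipschitz constant $O(1)$ in $\mathbf r$, and $O(\|\mathbf r\|)$ in $(\lambda_j)$ with the maximum norm. Moreover, $\langle\mathbf r',\mathbf r\rangle=(1-\omega)\|\mathbf r\|^2$, so $\|\mathbf r'\|\asymp\|\mathbf r\|$. Relative errors therefore grow by at most a constant factor per step. □

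## 3. A PERIODIC ORBIT

Suppose first that the only eigenvalues are 1 and $\kappa\ge2/\omega-1$, and let $t$ be the weight of $\kappa$. The root and the next weight are

$$b_\kappa(t)=\frac{1+\kappa t}{\omega(1+t)},\qquad f_\kappa(t)=t\,R(\kappa,b_\kappa(t)).$$

The root increases with $t$ and equals $\kappa$ at $t^\circ=(\omega\kappa-1)/((1-\omega)\kappa)$. In the variable $u=t/t^\circ$, the map $f_\kappa$ becomes

$$\phi(u)=u\Big(\frac{1-u}{B_0+B_1u}\Big)^2,\qquad B_0=\frac{1-\omega}{\omega\kappa-1},\quad B_1=\frac{\kappa-\omega}{(1-\omega)\kappa}.$$

Its logarithmic derivative

$$\frac{u\phi'(u)}{\phi(u)}=1-\frac{2u}{1-u}-\frac{2B_1u}{B_0+B_1u}\tag{7}$$

decreases from 1 to $-\infty$ on $(0,1)$ and is positive for $u>1$. So $\phi$ has one critical point $u_c$ in $(0,1)$, and $u_c<B_0/B_1$. Put $M=\phi(u_c)$. We have

$$\partial_\kappa(B_0+B_1u)=\frac{\omega(1-\omega)}{(\omega\kappa-1)^2}\big((t^\circ)^2u-1\big),\qquad (t^\circ)^2\frac{B_0}{B_1}=\frac{\omega\kappa-1}{\kappa(\kappa-\omega)}<1.$$

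Hence $\partial_\kappa\phi>0$ on $(0,u_c]$, and $dM/d\kappa>0$. At $\kappa=2/\omega-1$ we have $B_0=1$ and $M<1$, while $M\ge\phi(B_0)\to\infty$ as $\kappa\to\infty$. Thus there is a unique $\kappa^*=\kappa^*(\omega)$ with $M=1$. For $\omega=1/2$ and $\kappa=11$,

$$\phi(1/20)=\tfrac1{20}\big(\tfrac{1881}{409}\big)^2>1,\qquad\text{so}\qquad\kappa^*(1/2)<11.\tag{8}$$

For $\kappa\ge\kappa^*$, let $\psi:[0,M]\to[0,u_c]$ be the inverse of the first branch of $\phi$. Since $\phi(u)/u$ decreases on that branch, $\psi(u)\le u_cu$.

**Lemma 3.1**

Let $K>\kappa^*$. There are an integer $J$ and a rational $0<e_*\le1$ with the following property. For every large $N$, some $f_\kappa$ has a periodic orbit $\bar t_0,\dots,\bar t_p=\bar t_0$, where $p=J+N+1$, with roots $\bar b_l=b_\kappa(\bar t_l)$, such that (a)–(d) hold. Here

$$\lambda_*=\bar b_0,\quad\theta=\bar b_J-\kappa,\quad\Lambda=R(\kappa,1/\omega),\quad\Gamma=R(\lambda_*,1/\omega).$$

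(a) As $N\to\infty$, the numbers $\kappa,\lambda_*,\Lambda,\Gamma$ converge. Their limits satisfy $\kappa^*<\kappa<\lambda_*<K$ and $1<\Lambda<\Gamma$.

(b) We have $|\bar b_l-\kappa|\asymp1$ for $l\ne J$, $\ |\bar b_l-\lambda_*|\asymp1$ for $0<l<p$, and $\bar t_l\asymp1$ for $l\le J$.

(c) At $(\kappa,\bar t_1)$, the function $H(\kappa',t)=b_{\kappa'}(f_{\kappa'}^{J-1}(t))$ has $\partial_tH=0$ and $\nu:=\partial_{\kappa'}H\ge1+e_*$.

(d) For $J<l<p$ we have $\bar b_l<\kappa$, $\ \bar t_l<\bar t_{l+1}$ and $\bar t_l\asymp\Lambda^{l-p}$. For these $l$, the numbers $\gamma_l=\bar t_lf_\kappa'(\bar t_l)/f_\kappa(\bar t_l)$ lie in $(0,1)$ and their product is $\asymp1$. Also $\theta\asymp\Lambda^{-N/2}$.

*Proof.* The value $\phi(M)$ is $(M-1)^2$ times a smooth positive function of $\kappa$. So we can choose $\kappa_1>\kappa^*$ such that $d\phi(M)/d\kappa>0$ and $b_\kappa(t^\circ M)<K$ on $(\kappa^*,\kappa_1]$. For a large fixed $n_1$, the intermediate value theorem gives $\kappa_0\in(\kappa^*,\kappa_1)$ at which $\phi(M)=\psi^{n_1}(1)$. Put $U(\kappa)=\phi^{n_1+2}(u_c)$. Then

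$$U(\kappa_0)=1,\qquad U'(\kappa_0)>0,$$

because the last $n_1$ steps start in $(0,u_c)$, where $\phi'$ and $\partial_\kappa\phi$ are positive.

Fix $n_2$ with $\psi^{n_2}(u_c)<\phi(M)$ at $\kappa_0$. For $\kappa$ near $\kappa_0$, define $u_*\in(1,M)$ by $\phi(u_*)=\psi^{n_2}(u_c)$. For large $N$, the equation

$$\phi(U(\kappa))=\psi^N(u_*)\tag{9}$$

has a solution $\kappa>\kappa_0$ that tends to $\kappa_0$, again by the intermediate value theorem. Put $J=n_1+n_2+3$. The orbit of $u_*$ is at $u_c$ after $n_2+1$ steps, at $U$ after $J$ steps, and back at $u_*$ after $p$ steps.

Apart from $u_*$, $M$ and $U\to1$, all its points lie in $(0,u_c]$. This gives (a) and (b).

The passage through $u_c$ gives $\partial_tH=0$. It also shows that $\nu$ is the total derivative in $\kappa$ of

$$b_\kappa(t^\circ U)=\kappa+\frac{(\omega\kappa-1)(U-1)}{\omega(1+t^\circ U)}.$$

This derivative exceeds 1 at $\kappa_0$, which proves (c).

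For $J<l<p$ the orbit is at $\psi^{p-l}(u_*)\le\psi(u_*)<u_c$, and so $\sum\bar t_l=O(1)$. The numbers $\gamma_l$ and $\bar t_{l+1}/(\Lambda\bar t_l)$ are bounded away from zero and have the form $1-O(\bar t_l)$; see equation (7). Finally, $\theta\asymp U-1\asymp\sqrt{\bar t_{J+1}}$. This proves (d). □

Since $\bar b_l=1/\omega+O(\bar t_l)$, the same argument gives, for $1\le l\le p$,

$$g_l:=\prod_{i=l}^{p-1}R(\lambda_*,\bar b_i)^{-1}\asymp\Gamma^{l-p},\qquad\delta:=(\lambda_*-1)\sqrt{g_1}\asymp\Gamma^{-N/2}.\tag{10}$$

Because $\Gamma$ exceeds $\Lambda$ in the limit,

$$\eta:=\max\{\delta^{1/4},\ \delta/\theta,\ N\theta,\ \Lambda^{-N/20}\}=e^{-\Omega(N)}.\tag{11}$$

We need one more orbit. The map $f_{\lambda_*}$ has a fixed point $t^\#$ whose root is $(1+\lambda_*)/2\in(1/\omega,\lambda_*)$. In the variable $u$ belonging to $f_{\lambda_*}$, it lies in $(0,1)\subset(0,M)$. Let 20 divide $N$, and let $W^\#$ be the $(9N/10)$th preimage of $t^\#$ under the first branch of $f_{\lambda_*}$. As in (d),

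$$W^\#\asymp\Gamma^{-9N/10}.\tag{12}$$

**Lemma 3.2**

The numbers $\kappa$, $\bar t_l$ and $W^\#$ can be computed to $N^{O(1)}$ bits in $\mathsf{NC}$.

*Proof.* Arithmetic, iterated products and the solution of linear systems are in $\mathsf{NC}$ [3, 16]. By Newton's method, so is the evaluation of a fixed algebraic function on a compact set where it is analytic.

Put $v_l=\sqrt{\psi^l(u_*)}$ and write equation (9) as the system

$$v_0=\sqrt{u_*(\kappa)},\qquad v_{l+1}=\Psi(\kappa,v_l)\quad(0\le l<N),\qquad v_N=G(\kappa).$$

Here $\Psi(\kappa,\cdot)$ is the inverse of $v\mapsto v(1-v^2)/(B_0+B_1v^2)$ on $|v|<\sqrt{u_c}$, and $G=\sqrt U(U-1)/(B_0+B_1U)$. These are fixed analytic algebraic functions, with $G'(\kappa_0)>0$, $\ \partial_v\Psi(\kappa,0)=B_0<1$ and $\partial_\kappa\Psi=O(v)$.

The $v_l$ decay geometrically. In the linearized system, forward substitution therefore expresses the increment of $v_l$ through the right-hand side, with bounded norm, and through the increment of $\kappa$, with a bounded coefficient that tends to zero for $l=N$. The last equation then shows that the inverse Jacobian is bounded in the maximum norm, uniformly in $N$. The second derivatives are bounded too.

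Hence Newton's method converges quadratically from any point within a fixed distance of the solution. For large $N$, a fixed finite list of rationals followed by zeros is such a point, and $O(\log N)$ Newton steps suffice. The same argument, with the parameter known and without the last equation, computes $W^\#$. □

## 4. PERTURBATION OF THE ORBIT

We now add two groups of eigenvalues.

The *cluster* consists of $\kappa$ and of eigenvalues $\kappa+\theta e_i$ with $1\le|1-e_i|\le2$. From now on $t$ is its total weight. The member $\kappa+\theta e_i$ carries the share $\pi_i$ of that weight, and $\kappa$ carries the rest. Put

$$\Pi=\sum\pi_i,\qquad\bar e=\sum\pi_ie_i,\qquad\chi(e)=e(e+2\nu-2).$$

The *registers* are eigenvalues $\lambda_*+\delta d_j$, with $0\le d_j\le1$, weights $w_j$ and total weight $W$.

The registers will hold data, and the shares will hold a program. In step 0 of a period, the root falls among the registers, and they interact. The passage through $u_c$ then erases, to first order, the disturbance that they have caused in $t$. Step $J$ nearly annihilates the cluster, which leaves $N$ steps for the registers to grow back.

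Let $t_l$, $W_l$, $b_l$ be the values at step $l$ of a period, and put $\mu_l=\omega\bar b_l<\kappa$. The definition of the root gives, with the current $\bar e$ and $w_j$,

$$\Delta_l:=b_l-\bar b_l=\frac{(\kappa-\mu_l)(t_l-\bar t_l)+\theta\bar e\,t_l+\sum_j(\lambda_*+\delta d_j-\mu_l)w_j}{\omega(1+t_l+W_l)}.\tag{13}$$

Put $\zeta_J=0$ and, for $J<l\le p$,

$$\alpha_l=\frac{(\kappa-\mu_l)\bar t_l}{\omega(1+\bar t_l)}=\bar t_l\,b_\kappa'(\bar t_l),\qquad\zeta_l=\frac{\lambda_*-\mu_l}{\kappa-\mu_l}\cdot\frac{g_l}{\bar t_l}.$$

Define

$$D=\alpha_p\prod_{i=J+1}^{p-1}\gamma_i,\qquad C=\alpha_p\sum_{l=J+1}^p(\zeta_l-\zeta_{l-1})\prod_{i=l}^{p-1}\gamma_i.\tag{14}$$

Both factors of $\zeta_l$ increase with $l$. The first does because $\mu_l$ increases, and the second because $\bar b_l<\kappa<\lambda_*$ implies $R(\lambda_*,\bar b_l)>R(\kappa,\bar b_l)$. Hence $D\zeta_p\le C\le\alpha_p\zeta_p$, and $C\asymp D\asymp1$ by Lemma 3.1(d).

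At the beginning of a period, define

$$y_j=\frac{Cw_j}\delta,\qquad s=\frac{b_0-\lambda_*}\delta,\qquad\Xi=\sum\pi_i\chi(e_i),\qquad X=1+|s|+\sum y_j+\frac\Pi\delta.$$

In the next two lemmas $N$ is large.

**Lemma 4.1**

If $X\le\delta^{-1/2}$, then steps $0,\dots,J$ multiply $w_j$ by $g_{J+1}(s-d_j)^2(1+O(\eta))$ and $\pi_i$ by $(1-e_i)^2(1+O(\eta))$. Moreover,

$$\log(t_{J+1}/\bar t_{J+1})=\Xi+O(\delta\eta X^2).$$

*Proof.* Put $\rho=\delta X\le\eta$. Equation (13) gives $t_0=\bar t_0+O(\rho)$, and so $t_1=\bar t_1+O(\rho)$. Step 0 multiplies $w_j$ by

$$\frac{\delta^2(s-d_j)^2}{(b_0-1)^2}=g_1(s-d_j)^2(1+O(\rho)).$$

Since $R$ is bounded and $J$ is fixed, $W_l=O(\rho^3)$ for $1\le l\le J$.

Let $\kappa'=\kappa+\theta\bar e$, with $\bar e$ taken at step 0. A step whose root is bounded away from $\kappa$ multiplies each share by $1+O(\theta)$. It therefore moves the mean eigenvalue of the cluster by $O(\theta^2\rho)$. The variance of the eigenvalues in the cluster is also $O(\theta^2\rho)$. By Taylor's formula, Lemma 3.1(b) and induction on $l$,

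$$b_l=b_{\kappa'}(t_l)+O(\theta^2\rho+\rho^3)\quad(1\le l\le J),$$
$$t_{l+1}=f_{\kappa'}(t_l)+O(\theta^2\rho+\rho^3)\quad(1\le l<J).$$

In particular $\Delta_l=O(\rho)$ for $l\le J$. With Lemma 3.1(b), this proves the assertion about $w_j$. By Lemma 3.1(c),

$$b_J=\bar b_J+\nu\theta\bar e+O(\rho^2+\theta^2\rho),\qquad t_J=\bar t_J+O(\theta\rho+\rho^2).$$

Put $E=\rho^2/\theta+\theta\rho$, so that $E\le2\delta\eta X^2\le2\eta$. Step $J$ multiplies the weight of $\kappa+\theta e$ by

$$R(\kappa,\bar b_J)\,\big(1-e+\nu\bar e+O(E)\big)^2.$$

The average of the squared factor over the cluster is

$$1+2\nu\bar e+\sum\pi_i(e_i^2-2e_i)+O(E)=1+\Xi+O(E).$$

Since $\Xi=O(\rho)$, the remaining assertions follow. □

**Lemma 4.2**

If $X\le\delta^{-1/4}$, then at the beginning of the next period

$$y_j'=y_j(s-d_j)^2(1+O(\eta)),\qquad\pi_i'=\pi_i(1-e_i)^2(1+O(\eta)),$$
$$s'=D\,\Xi/\delta+\sum y_j'+O(\eta X^3).\tag{15}$$

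Also, $t_p+W_p=O(1)$ and $\sum_{l<p}(b_l-1/\omega)=O(1)$.

*Proof.* Now put $\rho=\delta X^3\le\eta$, $\ \xi_l=\log(t_l/\bar t_l)$ and $\hat W=W_{J+1}/g_{J+1}$. By Lemma 4.1, the numbers $\xi_{J+1}$, $\hat W$ and the value of $\Pi$ at step $J+1$ are $O(\rho)$.

Let $l>J$. Suppose that $|\xi_l|$ is below a small constant, and that the numbers $\pi_i$ and $w_j/g_l$ have at most doubled since step $J+1$. As $g_l=O(\bar t_l)$, equation (13) gives $\Delta_l=O(\bar t_l(|\xi_l|+\rho))$. For $l<p$, step $l$ then multiplies $\pi_i$ by $1+O(\theta)$ and $w_j/g_l$ by $1+O(\delta+|\Delta_l|)$, and

$$\xi_{l+1}=\xi_l+\partial_b\log R(\kappa,\bar b_l)\,\Delta_l+O(\Delta_l^2+\theta\rho).\tag{16}$$

We have $\sum\bar t_l=O(1)$ and $N\delta\le N\theta\le\eta$. The discrete Gronwall inequality therefore gives $\xi_l=O(\rho)$ and $\Delta_l=O(\bar t_l\rho)$, and the accumulated factors are $1+O(\eta)$. So the supposition persists up to $l=p$. This proves everything except relation (15).

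Put $Z_l=\xi_l+\zeta_l\hat W$. Equation (13) now yields

$$\Delta_l=\alpha_lZ_l+O(\bar t_l\eta\rho).$$

Since $\alpha_l\,\partial_b\log R(\kappa,\bar b_l)=\gamma_l-1$, relation (16) becomes

$$Z_{l+1}=\gamma_lZ_l+(\zeta_{l+1}-\zeta_l)\hat W+O(\bar t_l\eta\rho+\theta\rho).$$

Solving this recurrence, with $0<\gamma_l<1$, we get

$$\delta s'=\Delta_p=D\xi_{J+1}+C\hat W+O(\eta\rho).$$

It remains to insert Lemma 4.1 and $C\hat W=\delta\sum y_j'+O(\eta\rho)$. □

## 5. PARALLEL COMPUTATION

Lemma 4.2 suggests the following machine. It has registers $y_1,\dots,y_n\ge0$ with sum $Y$, and $d_j=(j-1)/n$. An *instruction* is a real number $c$, and its effect is

$$s=c+Y,\qquad y_j\mapsto y_j(s-d_j)^2\quad(1\le j\le n).\tag{17}$$

Let $Q=2^L$, where $n^3\le L\le n^{O(1)}$. In each instruction we allow an additive error in $s$, and a relative error in each $y_j$, of size at most $Q^{-7}$.

Evaluating a topologically ordered circuit of NAND gates on given inputs is $\mathsf P$-complete [17]. For bits $x,x'$, put $z=(x+x'-1)^2$. Then $z$ is a bit, and

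$$\operatorname{NAND}(x,x')=\big(\tfrac12(x+x'+z-3)\big)^2.$$

So we may suppose that the value of the circuit is $v_n$, where

$$v_j=\Big(\beta_{j0}+\sum_{1\le i<j}\beta_{ji}v_i\Big)^2\in\{0,1\},\qquad|\beta_{j0}|\le2,\tag{18}$$

and the coefficients $\beta_{ji}$, $i\ge1$, are nonnegative with sum at most 2. Put $\beta_{ji}=0$ for $i\ge j$. By padding, we take $n$ large.

**Lemma 5.1**

There is a list of $O(n^2)$ instructions with $|c|\le Q^3$, computable in $\mathsf{NC}$ to any polynomial precision, that takes the state $y_1=\dots=y_n=Q^{-6}$ to a state with

$$Y=Q^{-6}\big(v_n+O(Q^{-1/2})\big).$$

Throughout, $Y\le Q^{-5}$. The length of the list depends only on $n$.

*Proof.* We first multiply the registers by prescribed factors $\varphi_j\in[Q^{-2},Q^2]$. Put

$$\tau_j=\frac{Q^{-3}\sqrt{\varphi_j}}{\prod_{i\ne j}|d_i-d_j|}\in[Q^{-4},\,n^nQ^{-2}],$$

and use the instructions $d_1+\tau_1,\dots,d_n+\tau_n,\ Q^3$.

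If $Y\le Q^{-5}$ at the start, then during the first $n$ of these instructions $|s-d_i|\le1-1/(2n)$, and no register grows. The $j$th multiplies $y_j$ by $\tau_j^2(1+O(1/Q))$, and every other $y_i$ by $(d_i-d_j)^2(1+O(n^{n+1}Q^{-2}))$. The last multiplies all registers by $Q^6(1+O(Q^{-3}))$. The net factor on $y_j$ is $\varphi_j(1+O(1/Q))$. Call this block a *scaling*.

Suppose that $Q^6y_i$ is within $E_j\le1$ of $v_i$ for $i<j$, and within $E_j$ of 1 for $i\ge j$. Initially $E_1=0$. Gate $j$ is evaluated as follows.

(i) Scale by $\varphi_i=\beta_{ji}+1/Q$. Then $Q^6Y=\sum_{i\ge1}\beta_{ji}v_i+O(E_j+n/Q)$.

(ii) Use the instruction $d_j+Q^{-6}\beta_{j0}$. By equation (18), it multiplies $y_j$ by $Q^{-12}(v_j+O(E_j+n/Q))$. It multiplies every other $y_i$ by $(d_i-d_j)^2(1+O(1/Q))$.

(iii) With seven scalings, multiply $y_j$ by $Q^{13}$. In the first of them, multiply every other $y_i$ by $\varphi_i^{-1}(d_i-d_j)^{-2}$; in the rest, give these registers the factor 1.

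During these operations $Y=O(nQ^{-6})$. We obtain $E_{j+1}=O(E_j+n/Q)$, and so $E_{n+1}\le2^{O(n)}/Q\le Q^{-1/2}$. A final scaling multiplies every register except $y_n$ by $1/Q$. □

**Theorem 5.1**

Fix a rational $0<\omega<1$, a number $K>\kappa^*(\omega)$ and $0<\sigma<1$; for $\omega=1/2$ one may take $K=11$. Consider iteration (1) with $\epsilon_i=2\omega$ on $P(\mathbf x)=A\mathbf x$. The following problem is $\mathsf P$-complete under $\mathsf{NC}$ reductions.

*Given a rational diagonal matrix $A$ with $1\le a_j^2\le K$, a rational vector $\mathbf x_0\ne0$, a rational $\tau>0$, and $k$ in unary, such that either*

$$F(\mathbf x_k)\le\tau\qquad\text{or}\qquad F(\mathbf x_k)\ge\tau\exp(k^{1-\sigma}),\tag{19}$$

*decide which is the case.*

In the reduction, $A$, $k$ and $\tau$ depend only on the size $n$ of the circuit (18), and all entries have $O(k)$ bits.

*Proof.* Lemma 2.1 gives a polynomial-time algorithm. For hardness, put

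$$L=n^{\lceil4/\sigma\rceil},\qquad Q=2^L,\qquad N=20nL,$$

and take the orbit of Lemma 3.1. For large $n$, both $\eta$ and $\delta$ are smaller than any fixed power of $1/Q$.

*The program.* By relations (10) and (12),

$$Y^\#:=\frac{CW^\#}{\delta g_{J+1}}\asymp\delta^{-6/5}.$$

Choose an integer $m\ge1$ such that $Y_*=(Y^\#)^{3^{-m-1}}$ lies in $[Q^{1/10},Q^{1/3}]$. Then $3^m=O(n)$. To the list of Lemma 5.1 append the instruction $Q^3\sqrt{Y_*}$, and then $m+1$ instructions equal to zero. Call the result $c_0,\dots,c_{T-1}$. We have $T=O(n^2)$ and $|c_l|\le Q^4$. Put $k=Tp=O(n^3L)$.

*Storing the program.* For $1\le i<T$ put $e_i=-e_*i/T$. The cluster has members with the offsets $e_i$ and $2-e_i$. By Lemma 4.2, both shares have the multiplier $(1-e_i)^2\in(1,4]$ per period, up to the stated error. Their effects on $s$ have opposite signs, because Lemma 3.1(c) gives

$$\chi(e_i)\le-e_*^2/T,\qquad\chi(2-e_i)\ge4.$$

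Solve the Vandermonde system

$$\sum_{i=1}^{T-1}z_i(1-e_i)^{2(l-1)}=c_l\qquad(1\le l<T).$$

Its nodes are $\Omega(1/T)$ apart, so Lagrange's formula gives $|z_i|\le Q^4\,2^{O(T\log T)}$. Of the two offsets $e_i$ and $2-e_i$, let $e$ be the one for which $\chi(e)$ has the sign of $z_i$. Give it the share $\delta z_i/(D\chi(e))$, and give the other the share zero. Then $5^T\Pi\le\delta Q^5$.

Start with $r_1=1$ and $y_j=Q^{-6}$. Choose $t_0$ from equation (13), which is linear in $t_0$ after clearing the denominator, so that $s=c_0+Y$. This $t_0$ is close to $\bar t_0$, and hence positive.

In what follows, $s_l$, $Y_l$ and $X_l$ refer to the beginning of period $l$. As long as Lemma 4.2 applies, we have $\Pi\le\delta Q^5$ and

$$s_l=c_l+Y_l+O\big(T\eta Q^5+\eta X_{l-1}^3\big)\qquad(1\le l<T).\tag{20}$$

Thus, while $X\le Q^6$, each period executes one instruction within the allowed errors. By induction and Lemma 5.1, this is so up to and including the instruction $Q^3\sqrt{Y_*}$. After it,

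$$Y=Y_*\big(v_n+O(Q^{-1/2})\big).$$

There are two cases.

(a) Suppose that $v_n=0$. Then $Y=O(Q^{-1/6})$. The zero instructions have $|s-d_j|\le1-1/(2n)$ and do not increase $Y$. So Lemma 4.2 applies to all $T$ periods. Taking the product over all $k$ roots, we get

$$F(\mathbf x_k)=O(1)\prod(1-1/b)^2=(1-\omega)^{2k}e^{O(T)}.\tag{21}$$

(b) Suppose that $v_n=1$. We claim that each of the first $m$ zero instructions replaces $Y$ by $Y^3(1+O(Q^{-1/10}))$, and that $s=Y(1+O(Q^{-7}))$ at all $m+1$ of them.

Argue by induction. The accumulated relative error in $Y$ is $O(3^mQ^{-1/10})$, and $X=O(Q^5Y)$. At the first $m$ zero instructions $Y=O((Y^\#)^{1/9})=O(\delta^{-2/15})$, so Lemma 4.2 applies. Since $Y=\Omega(Q^{1/10})$ and $|d_j|\le1$, it gives the asserted cubing. The error in relation (20) is then $O(\eta Q^{15}Y_l)$, which proves the claim.

In the last period $Y\asymp\delta^{-2/5}$, so Lemma 4.1 still applies. Within this period it gives

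$$W_{J+1}=W^\#\big(1+O(Q^{-1/11})\big),\qquad t_{J+1}=O(\Lambda^{-N}).$$

For every root $b\ge1/\omega$, the factor (6) on a member of the cluster is at most $\Lambda(1+O(\theta))$. Hence $t=O(\eta)$ during the next $19N/20$ steps. During these steps $b=b_{\lambda_*}(W)+O(\eta)$. While $b$ is bounded away from $\lambda_*$, the next total weight $W'$ of the registers satisfies

$$\log W'=\log f_{\lambda_*}(W)+O(\eta).$$

By equation (7), the first branch of $f_{\lambda_*}$ is nonexpanding in the variable $\log W$. The orbit of $W^\#$ stays a fixed distance below the critical point until it lands on $t^\#$. Therefore, after $9N/10$ steps,

$$\log(W/t^\#)=O(Q^{-1/11}+N\eta)=O(Q^{-1/11}).$$

Near $t^\#$ this error grows by at most a constant factor per step. So for a small constant times $L$ further steps, which is fewer than $N/20$, the root is $(1+\lambda_*)/2+o(1)$. This exceeds $1/\omega$ by a fixed amount. All other roots are at least $1/\omega$, and hence

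$$F(\mathbf x_k)\ge\prod(1-1/b)^2\ge(1-\omega)^{2k}e^{\Omega(L)}.\tag{22}$$

*The instance.* Put $\tau=(1-\omega)^{2k}2^{n^3}$. Since $T=o(n^3)$, $\ n^3=o(L)$ and $k^{1-\sigma}=O(L/n)$, estimates (21) and (22) give the alternatives (19), with any constant factor to spare.

All eigenvalues other than 1 lie in a fixed compact subinterval of $(1,K)$. Take $a_j=\sqrt{\lambda_j}$, and let the $j$th coordinate of $\mathbf x_0$ be the square root of the $j$th weight, divided by $a_j$. By Lemma 2.1, these numbers may be rounded to $O(k)$ bits.

They are obtained from the numbers in Lemma 3.2 by the formulas above. These involve sums, iterated products, divisions by numbers of size at least $2^{-O(N)}$, square roots, $O(\log n)$ cube roots, one Vandermonde system, and positive and negative parts. So polynomial working precision suffices, and the reduction is in $\mathsf{NC}$. The circuit enters only through $\mathbf x_0$. □

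**Corollary 5.1**

(a) For the method of Ref. [1] with $9/11\le q<1$ and $K=11$, problem (19) is $\mathsf P$-complete. Unless $\mathsf P=\mathsf{NC}$, no $\mathsf{NC}$ algorithm estimates, on these systems, the number $k^*$ of iterations needed to reach $F\le\tau$ with error at most $(k^*)^{1-\sigma}$.

(b) Let $0<\omega<1$ be rational and $K>\kappa^*(\omega)$. Problem (19) is $\mathsf P$-complete for steepest descent on $F$ with $\omega$ times the exact line search step. This includes method (1) with rational $q\le1/4$ and the largest step-size allowed by condition (2), for which $\omega=2q$.

*Proof.* (a) The first assertion follows from Section 2 and relation (8). For the second, use the theorem with $\sigma/2$. By inequalities (4), its two cases have $k^*\le k$ and $k^*\ge k+k^{1-\sigma/2}/\log4$. For large $k$ the estimate would distinguish them.

(b) By equation (3), the exact line search step is $\epsilon=2/V$. For $q\le1/4$, the largest step allowed by condition (2) is $4q/V\le1$. The step $2\omega/V$ has the root $m_2/(\omega m_1)$, so the vector $A\mathbf r$ obeys iteration (5). Lemma 2.1 again gives a polynomial-time algorithm. Starting from $A^{-1}\mathbf x_0$ reproduces the values of $F$ in the theorem within a factor $K$, which is absorbed by decreasing $\sigma$. □

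**Remark 5.1**

In Corollary 5.1(a), the gap $\exp(k^{1-\sigma})$ cannot be enlarged to $4^k$. By inequalities (4), the problem would then be decided by comparing $\tau$ with $4^{-k}F(\mathbf x_0)$.

## 6. CONCLUDING REMARKS

The systems above are trivial to solve. What is hard is to predict the method, and the hardness comes entirely from the one number per step through which the unknowns interact. As with Gaussian elimination [5], this is a worst-case statement about an algorithm. Our instances use $O(k)$-bit data, and we claim nothing about fixed-precision arithmetic or typical starting points.

Several cases remain open. The proof needs $K>\kappa^*(\omega)$, and we do not know whether hardness persists for all $K>1$. It does not treat the bisection rule of Ref. [1] for general $q$. Nor does it cover the exact line search $\omega=1$, where $f_\kappa(t)=1/t$ has no critical point.
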